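# Interpolation of sparse polynomials from their zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P(y,x_1,\dots,x_n)$ be an irreducible integer polynomial that involves $y$ and has at least two terms. We show that $P$ can be recovered, up to sign, from a black box that only reports whether $P(\cdot,x)$ has a root in or near a given disc. The algorithm is randomized. It receives bounds $t$ on the number of terms, $d$ on the degrees and $L$ on the $\ell_1$ norm of the coefficients, and it uses $\mathrm{poly}(n,t,\log d,\log L)$ bit operations. Thus, in this model, a sparse algebraic function can be interpolated in polynomial time even when it has exponentially many branches. Irreducibility can be relaxed to squarefree polynomials whose factors have comparable degrees in $y$, but it cannot be dropped.

## 1 Introduction

Write $e(\zeta)=\exp(2\pi\sqrt{-1}\,\zeta)$. For $P\in\mathbb Z[y,x_1,\dots,x_n]$, where $n\ge0$, let $D$ be the degree of $P$ in $y$, and let $L_1(P)$ be the $\ell_1$ norm of its coefficient vector.

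**Definition 1** A *zero test* for $P$ is a black box that receives rationals $\theta_1,\dots,\theta_n$, a center $c\in\mathbb Q(\sqrt{-1})$ and a rational radius $r>0$, and returns one bit. Put $x=(e(\theta_1),\dots,e(\theta_n))$. The answer is *yes* if $P(\cdot,x)$ has a root within distance $r$ of $c$, and *no* if it has no root within distance $2r$. In the remaining case, and when $P(\cdot,x)\equiv0$, the answer is arbitrary.

**Definition 2** $P$ is *$s$-balanced* if $D\ge1$, $y\nmid P$, and $P$ is a product of pairwise non-associate irreducible elements of $\mathbb Z[y,x]$, each of degree at least $D/s$ in $y$.

An irreducible polynomial that involves $y$ and has at least two terms is $1$-balanced.

**Theorem 1.1** *Let $P$ be $s$-balanced, with at most $t$ terms, degree at most $d$ in each variable, and $L_1(P)\le L$. There is a randomized algorithm that, given $n,t,s,d,L$ and a zero test for $P$, outputs $\pm P$ with probability at least $2/3$. It uses $\mathrm{poly}(n,t,s,\log d,\log L)$ queries and bit operations.*

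The number $D$ of roots may be exponential in the running time, so the algorithm cannot list them or compute their symmetric functions. It sees polynomially many roots, and never a value of $P$. To our knowledge the theorem is new even for $n=0$.

Mansour [Man95] interpolated sparse polynomials in the bit complexity model from approximate values at roots of unity. Alon and Mansour [AM95] derandomized this using $\varepsilon$-discrepancy sets. Both algorithms estimate Fourier coefficients, which are linear in the values of the black box. That tool is missing for a function defined implicitly by $P(y,x)=0$.

The closest earlier work on implicit functions is that of Grigoriev, Karpinski and Singer on sparse real algebraic functions [GKS93] and sparse rational functions [GKS90]. It uses exact values, and its bounds are exponential in $t$. The algorithm of Kaltofen and Nehring [KN11] for rational functions uses modular values and is also exponential in $t$. Unlike ours, it allows fractions that are not in lowest terms. The methods of [KT90, CL11] for rational functions, of [ALRS98] for algebraic functions and of [KLL88] for algebraic numbers take time polynomial in the degree rather than in its logarithm. See [Roc18] for a survey, and [CS26] for recent deterministic results when the individual degrees are bounded.

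Our main tool is a test that estimates how many independent multiples of $P$ are supported on a given, exponentially large, set of monomials. In [AM95], integrality of the coefficients separates the mean of $|P|^2$ from zero. Here integrality gives a lower bound on the mean logarithm of an exponentially large determinant, as in Lück's approximation theorem [Lüc94]. We then show that the relevant information can be read from polynomially many zeros whose arguments lie in one short random arc. This uses a dimension count for band-limited functions in the spirit of Landau and Pollak [LP62]. With the test at hand we find the exponents one variable at a time, as in [Zip79], and one bit at a time, as in [Man95].

## 2 Construction of a dependence test

Fix $P$ as in Theorem 1.1, and put $\ell=t+2\lceil\log L\rceil$. Logarithms are binary, and $\log^+=\max(\log,0)$. The word *polynomial*, applied to a bound, means polynomial in $n,t,s,\log d,\log L$ and in any other parameters indicated.

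If $F$ is a nonzero integer polynomial and $z$ is uniform on the unit torus, then

$$0\le \mathbb E\log|F(z)|\le\log L_1(F). \tag{1}$$

The left inequality follows from Jensen's formula by induction on the number of variables [Mah62]. Markov's inequality, applied to $\log L_1(F)-\log|F|$, gives

$$\Pr\big[\,|F(z)|<2^{-\sigma}\big]\le \frac{\log L_1(F)}{\sigma}. \tag{2}$$

### 2.1 Locating the zeros

For $x$ on the torus put $\varphi_x(\zeta)=P(e(\zeta),x)$. Part (a) below is classical, see [Hay72].

**Claim 2.1** *(a) If $\varphi_x\not\equiv0$, then at most $\lambda D+t$ of its zeros have real part in a given interval of length $\lambda$.*

*(b) For uniform $x$ we have $\mathbb E\sum_y\log^+|y|\le\log L$, where $y$ ranges over the roots of $P(\cdot,x)$. The expected number of roots $y=e(\zeta)$ with $|\mathrm{Im}\,\zeta|>h$ is at most $(\log L)/h$.*

**Proof:** (a) Apply the argument principle to a tall rectangle, enlarged slightly so that its sides avoid the zeros. In the limit, the horizontal sides contribute at most $2\pi\lambda D$. On a vertical side, the real part of a suitable constant multiple of $\varphi_x$ is a nonzero real exponential sum with at most $t$ terms. It has at most $t-1$ zeros, so the argument changes by at most $\pi t$ along that side.

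(b) Let $A(x)$ be the leading coefficient of $P$ in $y$. By Jensen's formula the expectation equals $\mathbb E\log|P|-\mathbb E\log|A|$, which is at most $\log L$ by (1). The same holds with $1/y$ in place of $y$. A root with $|\mathrm{Im}\,\zeta|>h$ contributes more than $2h$ to one of these two sums. □

For $u=(u_0,\dots,u_n)\in[0,1)^{n+1}$ put $x(u)=(e(u_1),\dots,e(u_n))$, and define

$$R(u,h)=\{\zeta:\ \varphi_{x(u)}(\zeta)=0,\ |\mathrm{Re}\,\zeta-u_0|\le h,\ |\mathrm{Im}\,\zeta|\le h\}.$$

The next claim uses Weyl's subdivision method [Wey24]. It lets us treat $u$ as a real random vector whose bits are generated on demand.

**Claim 2.2** *Let $h>0$ be rational and let $\Lambda,B,\sigma$ be positive integers with $hD\le\Lambda$. Put $\nu=50(4\Lambda+t)$. In time polynomial in $\Lambda,B,\sigma$ and the length of $h$, one can compute a list of at most $\nu$ complex numbers with the following property. If $|P(0,x(u))|\ge2^{-\sigma}$, then every element of $R(u,h)$ is within $2^{-B}$ of a listed number, and every listed number is within $2^{-B}$ of an element of $R(u,2h)$.*

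**Proof:** Put $r=\min(2^{-B},h,1/d)/100$, and let $\tilde u$ be $u$ truncated to $B'$ bits. We first show that, for a polynomial $B'$, each zero $\zeta_0$ of one of $\varphi_{x(u)},\varphi_{x(\tilde u)}$ with $|\mathrm{Im}\,\zeta_0|\le2h$ is within $2r$ of a zero of the other.

Let $\varphi=\sum_jc_je(j\zeta)$ be either function. We may assume $|c_0|\ge2^{-\sigma-1}$. On the disc of radius $2r$ about $\zeta_0$ we have $|\varphi|\le U=L\exp(4\pi(\Lambda+1))$. Let $U'$ be the maximum of $|\varphi|$ on the concentric disc of radius $r$. The operator

$$\prod_{j\ne0,\ c_j\neq0}\Big(1-\frac{1}{2\pi\sqrt{-1}\,j}\,\frac{d}{d\zeta}\Big)$$

sends $\varphi$ to $c_0$. Cauchy's estimates therefore give $U'\ge2^{-\sigma-1}(r/2t)^t$.

If $\varphi$ has no zero in the larger disc, then Harnack's inequality for $\log(U/|\varphi|)$ gives $|\varphi(\zeta_0)|\ge U'^3/U^2$. But the two functions differ at $\zeta_0$ by at most $2\pi nd\,2^{-B'}U$, and one of them vanishes there. For a sufficiently large polynomial $B'$ this is a contradiction.

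It remains to locate the zeros of $\varphi_{x(\tilde u)}$. Cover the square of half-width $3h/2$ about $\tilde u_0$ by a grid of squares of side $\min(h,1)/100$. Consider a square with center $\zeta_1$ and side $\kappa\le1/100$. Its image under $e$ lies within $5\kappa|e(\zeta_1)|$ of $e(\zeta_1)$. Query a rational disc that contains this image and whose double lies within $12.5\kappa|e(\zeta_1)|$ of $e(\zeta_1)$. If the square contains a zero, the answer is yes. If the answer is yes, there is a zero within $3\kappa$ of $\zeta_1$.

Discard the squares that are answered no, and split each of the others into four. Repeat until $\kappa\le r$, and list the centers of the squares answered yes at the last level. At each level one zero accounts for at most $49$ positive answers. By Claim 2.1(a), at most $4\Lambda+t$ zeros are involved. So at most $\nu$ squares survive at each level, and the list has the required property. If more than $\nu$ survive, the hypothesis has failed and we return the empty list. □

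**Claim 2.3** *In polynomial time one can find a power of two $\bar D$ such that $2D<\bar D\le320\ell D$ with probability at least $0.99$.*

**Proof:** Let $u$ be uniform. If $hD\le1/40$, then $\Pr[R(u,2h)\ne\emptyset]\le4hD\le1/10$. If $hD\ge\ell$, then Claim 2.1 gives

$$\mathbb E|R(u,h)|\ge2hD-2\log L\ge hD+t,\qquad |R(u,h)|\le2hD+t,$$

so $\Pr[R(u,h)\ne\emptyset]\ge1/2$.

Try $h=1/d,2/d,4/d,\dots$, up to $2\ell$. For each value, run Claim 2.2 with $\Lambda=2\ell$ on polynomially many random $u$, choosing $\sigma$ by (2). Stop when at least a quarter of the lists are nonempty. By Hoeffding's inequality, with probability at least $0.99$ we stop with $1/40<hD<2\ell$. Take $\bar D$ in $[4\ell/h,8\ell/h)$. □

From now on we assume that such a $\bar D$ is known.

### 2.2 Random points of the hypersurface

Rename the variables $z_0=y$ and $z_j=x_j$. Fix $0\le i\le n$, and put $K=\mathbb Q(z_{i+1},\dots,z_n)$. For a finite set $\mathcal M$ of monomials in $z_0,\dots,z_i$, define

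$$\rho(\mathcal M)=\dim_K\big(\text{the span of }\mathcal M\text{ in }K[z_0,\dots,z_i]/(P)\big).$$

Then $|\mathcal M|-\rho(\mathcal M)$ is the dimension of the space of multiples of $P$ that use only monomials of $\mathcal M$.

Substitute for $(z_{i+1},\dots,z_n)$ a uniform point $w$ of the torus. Almost surely its coordinates are algebraically independent, and we identify $K$ with $\mathbb Q(w)$. A *random point over $w$* is obtained by choosing $z_1,\dots,z_i$ uniformly on the unit circle, and then choosing $z_0$ uniformly among the $D$ roots of $P$. These roots are almost surely distinct.

Since $P$ is squarefree, the complex span of $\mathcal M$, viewed as a space of functions on the hypersurface $P=0$ over $w$, has dimension $\rho=\rho(\mathcal M)$. Call this space $\mathcal F$.

**Claim 2.4** *Let $\mathcal G\subset\mathcal F$ be a subspace of dimension $\gamma$. With probability at least $\gamma/(s\rho)$, a random point over $w$ is not a common zero of $\mathcal G$.*

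**Proof:** Split the hypersurface into its irreducible components over $\mathbb C$. A random point lies on the component $Z$ with probability $\mu(Z)=\deg_{z_0}(Z)/D$. Call $Z$ *good* if some function in $\mathcal G$ does not vanish identically on it. That function is almost surely nonzero at a random point that lands on $Z$, because its resultant with the equation of $Z$ is a nonzero polynomial in $z_1,\dots,z_i$. So it suffices to bound the total measure $\mu_0$ of the good components.

Choose $\rho$ points of the hypersurface, algebraic over $K$, at which evaluation is an isomorphism $\mathcal F\to\mathbb C^\rho$. Let $Z_j$ be a component containing the $j$th point. Let $g$ be a uniform element of the Galois group of a finite Galois extension of $K$ over which the points and all components are defined.

The space $\mathcal F$ is spanned by monomials, so evaluation at the images of the points under $g$ is again an isomorphism. Hence at least $\gamma$ of these images are not common zeros of $\mathcal G$, and $gZ_j$ is good for at least $\gamma$ indices $j$.

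On the other hand, $gZ_j$ is uniform among the components of one irreducible factor of $P$. These components have equal measures, and their total measure is at least $1/s$. Therefore $\Pr[gZ_j\text{ is good}]\le s\mu_0$. Summing over $j$ gives $\gamma\le\rho s\mu_0$. □

**Claim 2.5** *Suppose that the monomials of $\mathcal M$ have degree at most $\bar D$ in $z_0$. Choose $w$, and then $N$ independent random points over $w$. In the matrix of values of $\mathcal M$ at these points, let $\delta$ be the first nonzero minor of maximal order, in a fixed ordering of the minors. Then*

$$\mathbb E\log|\delta|\ge-N(\bar D/D)\log L.$$

**Proof:** Let $X$ consist of $w$ and the coordinates $z_1,\dots,z_i$ of all $N$ points, and regard these first as indeterminates. Let $R_j$ be the set of $D$ roots available to the $j$th point, and let $A_j\in\mathbb Z[X]$ be the corresponding leading coefficient of $P$. Put

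$$\Theta=\prod_{\vec y\in R_1\times\dots\times R_N}\delta(\vec y).$$

The Galois group over $\mathbb Q(X)$ permutes the tuples $\vec y$ and preserves the vanishing of each minor. Thus $\Theta$ is a nonzero element of $\mathbb Q(X)$.

Let $\mathfrak p$ be a prime element of $\mathbb Z[X]$, and extend its non-archimedean absolute value to the algebraic closure. Each minor is an integer polynomial in $X$ and $\vec y$, of degree at most $\bar D$ in each $y_j$. Together with Gauss's lemma this gives

$$|\delta(\vec y)|_{\mathfrak p}\le\prod_j\max(1,|y_j|_{\mathfrak p})^{\bar D},\qquad |A_j|_{\mathfrak p}\prod_{y\in R_j}\max(1,|y|_{\mathfrak p})\le1 .$$

Hence $\Theta\prod_jA_j^{\bar DD^{N-1}}$ is integral at every $\mathfrak p$, and so it is a nonzero element of $\mathbb Z[X]$. By (1),

$$\mathbb E\log|\Theta|\ge-N\bar DD^{N-1}\log L.$$

A random $X$ on the torus is almost surely algebraically independent, and then $D^{-N}\log|\Theta(X)|$ is the average of $\log|\delta|$ over the choices of roots. □

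### 2.3 Numerical rank on short arcs

Fix an integer $b\ge1$. For a finite family $\mathcal X$ of vectors with Gram matrix $\Gamma$, define

$$H(\mathcal X)=\log\det(I+2^b\Gamma)=\log\det\Big(I+2^b\sum_{\vec v\in\mathcal X}\vec v\,\vec v^{\,*}\Big).$$

One may think of $H/b$ as the rank of $\mathcal X$ at precision $2^{-b/2}$. Unions of families are taken with multiplicity.

**Claim 2.6** *(a) $H(\mathcal X)\le H(\mathcal X\cup\mathcal Z)\le H(\mathcal X)+H(\mathcal Z)$.*

*(b) If $\Pi$ is an orthogonal projection that annihilates $\mathcal X$, then $H(\mathcal X\cup\mathcal Z)\ge H(\mathcal X)+H(\Pi\mathcal Z)$.*

*(c) Suppose that the squared norms of the vectors in $\mathcal X$ sum to at most $2^{b'-1}$, where $b'\ge1$, and that their squared distances from a subspace of dimension $r$ sum to at most $2^{-b}$. Then $H(\mathcal X)\le r(b+b')+2$.*

**Proof:** Part (a) follows from monotonicity of the determinant and Fischer's inequality.

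For (b), write $I+2^b\sum_{\vec v\in\mathcal Z}\vec v\vec v^{\,*}$ in block form with respect to the image and the kernel of $\Pi$. The first diagonal block has logarithmic determinant $H(\Pi\mathcal Z)$. Its Schur complement is at least $I$, since the whole matrix is. Including $\mathcal X$ leaves the first block unchanged, and adds $2^b\sum_{\vec v\in\mathcal X}\vec v\vec v^{\,*}$ to the complement.

For (c), each of the $r$ largest eigenvalues of $\sum\vec v\vec v^{\,*}$ is at most $2^{b'-1}$, and the others sum to at most $2^{-b}$. □

**Claim 2.7** *Let $2^{-b}\le\beta\le1$, $0\le\Lambda\le b$ and $T>0$. There is a space of functions on $[0,1]$, of dimension at most $(1+\beta)T+165b/\beta$, that approximates uniformly within $2^{-b}$ every function $\theta\mapsto e(\theta\tau)$ with*

$$-\Lambda\le\mathrm{Re}\,\tau\le T+\Lambda,\qquad|\mathrm{Im}\,\tau|\le\Lambda .$$

**Proof:** Put $g=20b$ and $U=2g/\beta$. Let $\psi$ be the indicator of $[-\beta/4,1+\beta/4]$, convolved with $g$ copies of the uniform density on $[-\beta/(4g),\beta/(4g)]$. Then $\psi=1$ on $[0,1]$, and $\psi$ is supported on $[-\beta/2,1+\beta/2]$. For $|\mathrm{Im}\,\xi|\le\Lambda$, its Fourier transform satisfies

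$$|\hat\psi(\xi)|\le2\exp(3\pi\Lambda)\Big(\frac{U}{\pi|\mathrm{Re}\,\xi|}\Big)^g.$$

Expanding in a Fourier series of period $1+\beta$ gives, for $\theta\in[0,1]$,

$$e(\theta\tau)=\frac1{1+\beta}\sum_{j\in\mathbb Z}\hat\psi\Big(\frac j{1+\beta}-\tau\Big)\,e\Big(\frac{j\theta}{1+\beta}\Big).$$

Keep the terms with $j/(1+\beta)\in[-\Lambda-U,T+\Lambda+U]$. There are at most $(1+\beta)T+165b/\beta$ of them. In the other terms the argument $\xi$ of $\hat\psi$ has $|\mathrm{Re}\,\xi|>U$, and these arguments are spaced at least $1/2$ apart. Their total is therefore at most

$$4\exp(3\pi\Lambda)\,\pi^{-g}\Big(1+\frac{2U}{g-1}\Big)\le\frac{36}{\beta}\exp(3\pi\Lambda)\,\pi^{-g}\le2^{-b}.\qquad\square$$

### 2.4 The test

**Theorem 2.8** *Let $0\le i\le n$, let $\Delta$ be a power of two, and let $M_1,\dots,M_k$ be monomials in $z_0,\dots,z_i$. Suppose that the $k\Delta$ monomials of*

$$\mathcal M=\{M_jz_i^a:\ 1\le j\le k,\ 0\le a<\Delta\}$$

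*are distinct, and have degree less than $\bar D$ in $z_0$ and less than $4d$ in the other variables. In time polynomial in $k$ and $1/\eta$, one can compute a number that is within $\Delta/3$ of $\rho=\rho(\mathcal M)$ with probability at least $1-\eta$.*

We describe the test, bound its expectation from both sides, and then prove the theorem. Set

$$\varepsilon=\tfrac1{100},\qquad C=200sk^2,\qquad h=\frac{64000\,C\ell^2}{\bar D},\qquad\Lambda=2h\bar D,\qquad W=k\exp(4\pi\Lambda).$$

Then $200C\ell\le hD\le\Lambda$. Let $\nu$ be as in Claim 2.2. Put $b=c\,k(\Lambda+\log\Delta)$ for a large absolute integer constant $c$. Let $T_0$ be the least power of two that is at least $10^5Cb$, and put $b'=\log(2T_0(C\nu W+k))$. Since $b'=O(\Lambda+\log b)$, we can choose $c$ so that

$$\varepsilon b\ge k\log\Delta+\Lambda,\qquad\varepsilon b\ge2kb'+2. \tag{3}$$

Finally, put

$$T=\min(\Delta,T_0),\qquad Q=\Delta/T,\qquad m=CT.$$

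The numbers $b$, $m$ and $\nu$ are polynomially bounded, although $\Delta$ and $Q$ need not be.

To a point $z$ with $z_i=e(\zeta)$ we attach the vector

$$\vec v(z)=\Delta^{-1/2}(M(z))_{M\in\mathcal M}=(M_j(z))_{j\le k}\otimes\vec f(\zeta),\qquad \vec f(\zeta)=\Delta^{-1/2}(e(a\zeta))_{0\le a<\Delta}.$$

A *trial* chooses a uniform $w$ and a uniform arc $I_q=[q/Q,(q+1)/Q)$, where $0\le q<Q$. It then makes $m$ independent *draws* $u\in[0,1)^{n+1}$. In each draw, $u_0,\dots,u_{i-1}$ are uniform, $u_i$ is uniform in $I_q$, and the remaining coordinates are the angles of $w$.

Each $\zeta\in R(u,2h)$ gives a point $(e(\zeta),e(u_1),\dots,e(u_i))$ of the hypersurface over $w$. Its vector has squared norm at most $W$, so by (3) it adds at most $2b$ to $H$. We associate two numbers with a trial.

- $Y^-$ is the largest value of $H$ obtained by taking, for each draw, at most one element of $R(u,h)$.
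- $Y^+$ is the largest value of $H$ obtained by taking, for each draw, at most $\nu$ elements of $R(u,2h)$, with repetitions allowed.

**Lemma 2.9** $\ Q\,\mathbb EY^-\ge b(\rho-4\varepsilon\Delta)$.

**Proof:** Choose $w$, and make $N=Qm=C\Delta$ independent draws in which $u_i$ is uniform on all of $[0,1)$. We first extract random points from these draws.

By Claim 2.1(a), $|R(u,h)|\le n_0=2hD+t$. For each draw select at most one element of $R(u,h)$, giving each element probability $1/n_0$. Condition on $x(u)$ and average over $u_0$. Every root $e(\zeta)$ with $|\mathrm{Im}\,\zeta|\le h$ is then selected with probability exactly $2h/n_0$.

Since $2hD\le n_0$, we can use part of the event that nothing was selected to give each of the other roots the same probability $2h/n_0$. Call the points selected in this second way *distant*. Now each draw yields a point with probability $2hD/n_0\ge1/2$, whatever $x(u)$ is, and the point is a random point over $w$.

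Let $r$ be the rank of the vectors of all selected points. By Claim 2.4, each draw multiplies the expected dimension of the space of functions in $\mathcal F$ vanishing at all points so far by at most $1-1/(2s\rho)$. Since $\rho\le k\Delta$,

$$\mathbb E(\rho-r)\le k\Delta\exp(-C/(2sk))\le\varepsilon\Delta.$$

Let $\delta$ be the minor of Claim 2.5, and keep only the $r$ points that it uses. By the Cauchy–Binet formula their Gram determinant is at least $|\delta|^2\Delta^{-r}$, so $H\ge rb+2\log|\delta|-r\log\Delta$. Applying Claim 2.5 conditionally on which draws yield a point, we get

$$\mathbb EH(\text{selected})\ge b(\rho-\varepsilon\Delta)-k\Delta\log\Delta-2C\Delta(\bar D/D)\log L.$$

Next we remove the distant points. By Claim 2.6(a), removing one costs at most $2b+2\bar D\log^+|z_0|$. By Claim 2.1(b), their expected number is at most $N(\log L)/(hD)\le\varepsilon\Delta/2$, and the expected sum of their $\log^+|z_0|$ is at most $N(\log L)/D$. Since $4C(\bar D/D)\log L\le\Lambda$, the first inequality in (3) yields

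$$\mathbb EH(\text{selected, not distant})\ge b(\rho-3\varepsilon\Delta).$$

Finally, group the draws by the arc that contains $u_i$. By Claim 2.6(a), the last $H$ is at most the sum of the values of $H$ on the groups. Given the sizes of the groups, the draws in the $q$th group are distributed as those of a trial with arc $I_q$. The first $m$ of them contribute at most $\mathbb E[Y^-\mid q]$ in expectation, and each further one contributes at most $2b$.

If $Q=1$ there are no further draws. Otherwise $T=T_0$, and the size of each group is binomial with mean $m$. The expected cost of the further draws is then at most $2bQ\sqrt m\le\varepsilon b\Delta$. □

**Lemma 2.10** $\ Q\,\mathbb EY^+\le b(\rho+3\varepsilon\Delta)$.

**Proof:** Fix an algebraically independent $w$. The vectors of all points of the hypersurface over $w$ span a subspace $V\subset\mathbb C^{k\Delta}$ of dimension $\rho$. For each $q$, let $\mathcal X_q$ be any family allowed in the definition of $Y^+$, for any draws with arc $I_q$. It suffices to show that

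$$\sum_qH(\mathcal X_q)\le b(\rho+3\varepsilon\Delta).$$

If $Q=1$, then $H(\mathcal X_0)\le\rho(b+b')\le b(\rho+\varepsilon\Delta)$. So assume that $T=T_0$.

Let $\vec e_1,\dots,\vec e_k$ be the standard basis of $\mathbb C^k$. Let $\mathcal Z_q$ consist of the $kT$ vectors $\vec e_j\otimes\vec f(a/\Delta)$ with $a$ an integer and $a/\Delta\in I_q$. Together the families $\mathcal Z_q$ form an orthonormal basis of $\mathbb C^{k\Delta}$. If $\Pi$ is the orthogonal projection onto $V^\perp$, Claim 2.6(a) gives

$$\sum_qH(\Pi\mathcal Z_q)\ge H\Big(\bigcup_q\Pi\mathcal Z_q\Big)\ge b(k\Delta-\rho). \tag{4}$$

Every vector in $\mathcal X_q\cup\mathcal Z_q$ has the form $\vec c\otimes\vec f(\zeta)$, where $\|\vec c\|^2\le W$ and $\tau=\Delta\zeta-qT$ lies in the region of Claim 2.7. Indeed, $\zeta\in I_q$ unless $i=0$, and in that case $2h\Delta\le2h\bar D=\Lambda$. Moreover,

$$e(a\zeta)=e(aq/Q)\,e\big((a/\Delta)\tau\big).$$

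Apply Claim 2.7 with $\beta=\varepsilon/k$, and note that $165b/\beta\le\beta T_0$. We obtain a subspace of $\mathbb C^{k\Delta}$, of dimension at most $(k+2\varepsilon)T$, that is within $2^{-b}\|\vec c\|$ of each of these vectors. The squared distances sum to at most $2^{b'-1-2b}\le2^{-b}$. By Claim 2.6(b), Claim 2.6(c) and (3),

$$H(\mathcal X_q)+H(\Pi\mathcal Z_q)\le(k+2\varepsilon)T(b+b')+2\le bT(k+3\varepsilon).$$

Sum over $q$ and subtract (4). □

**Proof of Theorem 2.8:** In each trial, apply Claim 2.2 to every draw, and compute an approximation $Y$ to the value of $H$ on all the listed points. The vectors are exponentially long, but their Gram matrix has order at most $m\nu$. Its entries are computed from the identity

$$\Delta^{-1}\sum_{a<\Delta}\xi^a=\prod_{0\le j<\log\Delta}\frac{1+\xi^{2^j}}2 .$$

These entries, and their derivatives with respect to the zeros and the angles, are at most exponential in a polynomial. Changing each entry by at most $2^{-b}/(10m^2\nu^2)$ changes $H$ by less than $1/3$. Hence a polynomial precision $B$ ensures that

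$$Y^--1\le Y\le Y^++1,$$

whatever the zero test answers in the unspecified cases.

Run $O(C^2\nu^2\log(2/\eta))$ independent trials. In each draw $x(u)$ is uniform. So by (2), a polynomial $\sigma$ makes the hypothesis of Claim 2.2 hold in all draws, except with probability $\eta/2$.

We have $0\le Y^\pm\le2bC\nu T$. By Hoeffding's inequality, the averages of $Y^-$ and $Y^+$ are within $\varepsilon bT$ of their expectations, except with probability $\eta/2$. Output $Q/b$ times the average of $Y$. By Lemmas 2.9 and 2.10, the error is at most $6\varepsilon\Delta<\Delta/3$. □

## 3 Applications

### 3.1 Interpolation from zeros

We now prove Theorem 1.1. The algorithm makes polynomially many calls to Theorem 2.8. We choose $1/\eta$ polynomial, so that all these calls and Claim 2.3 are correct with probability at least $2/3$, and we assume that this happens. A run that exceeds the size bounds below is aborted.

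Let $S_i$ be the set of monomials of $P$, viewed as a polynomial in $z_0,\dots,z_i$ over $K=\mathbb Q(z_{i+1},\dots,z_n)$, and put $S_{-1}=\{1\}$. Phase $i$ computes $S_i$ from $S_{i-1}$.

Let $S$ be the set of exponents of $z_i$ in $P$, let $g=\max S$, and put $S^\Delta=\{\lfloor a/\Delta\rfloor:a\in S\}$. For a set $J$ of nonnegative integers define

$$\mathcal M(J)=\{Mz_i^a:\ M\in S_{i-1},\ j\Delta\le a<(j+2)\Delta\text{ for some }j\in J\}.$$

This set has the form required by Theorem 2.8, with $k\le2t|J|$. Say that $J$ is *accepted* if the resulting estimate of $|\mathcal M(J)|-\rho(\mathcal M(J))$ exceeds $\Delta/2$. The empty set is not accepted. Two facts follow.

(A) If $J\supset S^\Delta$, then $J$ is accepted. Indeed, the $\Delta$ multiples $z_i^aP$ with $0\le a<\Delta$ are supported on $\mathcal M(J)$.

(B) If $J$ is accepted, then some nonzero multiple $FP$ is supported on $\mathcal M(J)$. Comparing degrees in $z_0,\dots,z_{i-1}$ shows that $F\in K[z_i]$.

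**Lemma 3.1** *Given $J\supset S^\Delta$, we can find with at most $2|J|$ tests a subset of $J$ that contains $S^\Delta$ and has at most $7t^2$ elements.*

**Proof:** Find the least $j^*\in J$ for which $J\cap[0,j^*]$ is accepted. By (A) we have $j^*\Delta\le g$, and by (B) we have $g<(j^*+2)\Delta$. Hence $J'=J\cap[0,j^*+1]$ contains $S^\Delta$, and all exponents of $z_i$ in $\mathcal M(J')$ are less than $g+3\Delta$.

For each $j\in J'$, test the set $J'_j=J'\setminus[j-3t,j+3t]$, and keep $j$ if this set is not accepted. By (A), every $j$ that is kept is within $3t$ of $S^\Delta$. So at most $t(6t+1)\le7t^2$ elements are kept.

It remains to show that $j=\lfloor a/\Delta\rfloor$ is kept for every $a\in S$. Otherwise (B) gives a nonzero multiple $FP$ supported on $\mathcal M(J'_j)$, and $\deg F<3\Delta$.

Starting from $a$, move to the next smaller element of $S$ as long as it is at distance less than $3\Delta$. We stop at some $a'\in S$ with $a-3(t-1)\Delta\le a'\le a$, such that $S$ has no element in $(a'-3\Delta,a')$.

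Let $o$ be the least exponent occurring in $F$. The coefficient of $z_i^{a'+o}$ in $FP$ is the product of the coefficient of $z_i^o$ in $F$ and the coefficient of $z_i^{a'}$ in $P$. It is therefore nonzero, and so $j'\Delta\le a'+o<(j'+2)\Delta$ for some $j'\in J'_j$. But

$$(j-3t+3)\Delta\le a'+o<(j+4)\Delta,$$

which forces $|j'-j|\le3t$. This is a contradiction. □

**Finding the monomials.** Start phase $i$ with $J=\{0\}$. For $i=0$ take $\Delta=\bar D/2$, and for $i>0$ take the least power of two exceeding $d$. Apply Lemma 3.1. Then, as long as $\Delta>1$, halve $\Delta$, replace each $j\in J$ by $2j$ and $2j+1$, and apply the lemma again. Throughout, $J\supset S^\Delta$ and $|J|\le14t^2$, and the degree restrictions of Theorem 2.8 hold.

We end with $\Delta=1$ and $J\supset S$. For $\Delta=1$, rounding the output of Theorem 2.8 gives the exact rank of a set of monomials. Find the least $j\in J$ for which

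$$\{Mz_i^a:\ M\in S_{i-1},\ a\in J,\ a\le j\}$$

is dependent modulo $P$. This $j$ equals $g$, and the only multiples of $P$ supported on this set are the $FP$ with $F\in K$. Thus a monomial of the set belongs to $S_i$ exactly when its removal leaves an independent set. This completes the phase.

**Finding the coefficients.** Run the test once more, with $i=n$, $\Delta=1$ and $\mathcal M=S_n$. Here $k=|S_n|$, $\rho=k-1$ and $Q=1$. The trial with the largest $Y$ has $Y\ge b(\rho-1/3)$.

Let $G$ be the matrix whose rows are the vectors of the true zeros approximated in this trial. Its rows have $H\ge Y-1$, and it annihilates the coefficient vector $\vec p$ of $P$. If $\lambda$ is the square of its $\rho$th largest singular value, then

$$b(\rho-1/3)-1\le(\rho-1)(b+b')+\log(1+2^b\lambda).$$

By (3), this gives $\lambda\ge2^{-b}$.

A unit vector with first coordinate zero is at distance at least $|p_1|/\|\vec p\|_2\ge1/L$ from the line spanned by $\vec p$. So $G$ without its first column has least singular value at least $2^{-b/2}/L$. The ratios $p_j/p_1$ therefore form the unique solution of a linear system whose condition number is at most exponential in a polynomial.

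Taking the precision $B$ to be a sufficiently large polynomial, least squares gives these ratios within $1/(4L^2)$. Continued fractions then give them exactly. A balanced polynomial is primitive, so clearing denominators yields $\pm P$. This completes the proof of Theorem 1.1. □

### 3.2 Algebraic functions given by their values

When the number of branches is small, a zero test can be simulated from approximate values, and no restriction on the degrees of the factors is needed.

Consider a black box that receives $x$ as in Definition 1, together with an integer $B$, and returns a list of complex numbers of polynomial length. Whenever $P(\cdot,x)\not\equiv0$, every listed number is within $2^{-B}$ of a root, and every root of modulus at most $2^B$ is within $2^{-B}$ of a listed number. The order of the list is arbitrary.

**Corollary 3.2** *Let $P$ be squarefree and not divisible by $y$, with $1\le D\le s$. Suppose that every irreducible factor of $P$ in $\mathbb Z[y,x]$ involves $y$. Given such a black box and the bounds $s,t,d,L$, one can find $\pm P$ with probability at least $2/3$ in time $\mathrm{poly}(n,t,s,\log d,\log L)$.*

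**Proof:** The polynomial is $s$-balanced. To answer a zero test, choose $B$ with $2^{-B}\le r/4$ and $2^B\ge|c|+r$. Answer yes if some listed number is within $3r/2$ of $c$. □

The smallest case is $P=gy-f$, with $f$ and $g$ nonzero and coprime in $\mathbb Z[x]$. It recovers a rational function that is sparse in lowest terms from its approximate values.

### 3.3 Unbalanced polynomials

Some restriction on the factors is necessary in Theorem 1.1, even with unlimited computation.

**Claim 3.3** *Suppose that a randomized algorithm recovers, with probability $2/3$ and from any zero test, every squarefree polynomial in $y$ of degree at most $d$ with four terms, coefficients $\pm1$ and nonzero constant term. Then it makes $\Omega(\sqrt d/\log d)$ queries in the worst case.*

**Proof:** Let $N$ be a power of two in $(d/4,d/2]$. For each odd prime $p\in[\sqrt N,2\sqrt N]$, consider $P_p=(y^N+1)(y^p-1)$. Its zero test answers yes if the doubled disc contains a root of $(y^N+1)(y-1)$, or if the disc itself contains a root of $y^p-1$. Otherwise it answers no.

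Suppose the first condition fails. Then the doubled disc meets the unit circle in an arc of less than $1/N$ of a full turn. The fractions $a/p$ with $0<a<p$ are at least $1/(4N)$ apart, so the answer is yes for at most four primes $p$.

Now fix the coins of the algorithm. After $q$ queries it has seen the same answers for all but $4q$ of the primes, so it is correct for at most $4q+1$ of them. There are $\Omega(\sqrt d/\log d)$ primes in the range. □

## 4 Conclusion and Open questions

A sparse balanced integer polynomial is determined, in randomized polynomial time, by one-bit information about the location of its zeros. We made no attempt to optimize the exponent of the running time, which is large.

Two features of [AM95] are lost. Our algorithm is randomized, and it locates zeros to polynomially many bits even when $L_1(P)$ is small. It would be interesting to find an explicit small set of points that plays, for the logarithmic averages in Claim 2.5, the role that $\varepsilon$-discrepancy sets play for Fourier coefficients. We also do not know whether lower precision suffices.

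Claims 2.4 and 2.5 average over all conjugates of a zero, so the proof needs access to every branch. Whether a sparse irreducible $P$ can be recovered in polynomial time from a single, adversarially chosen, root for each $x$ remains open.
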